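# Uniformly Distributed Fourier Samples of Any Length: Square-Root Spark in the Worst Case, Asymptotically Optimal Recovery on Almost All Supports

Claude

*Autonomous unpublished manuscript*

***Abstract*—A set of $L<N$ rows of the $N\times N$ Discrete Fourier Transform (DFT) matrix can have full spark only if it is uniformly distributed over the divisors of $N$. This condition is known to suffice when $N$ is a prime power. We study what it guarantees for arbitrary $N$. Our main result is that, for every uniformly distributed set with $L$ large in terms of $\epsilon$ alone, all but a fraction $\exp(-c\epsilon\sqrt{L/\log\log L})$ of the sets of $k\le(1-\epsilon)L$ columns are linearly independent and span no other column. Almost every signal on such a support is the unique sparsest solution of its noiseless measurements. The worst case is very different. The spark of a uniformly distributed set is at least $c\sqrt{L/\log\log L}$, and there are such sets with spark at most $\sqrt{8L}$. Finally, the condition characterizes full spark exactly when $N$ is a prime power or $N=6$.**

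***Index Terms*—Full spark, Fourier sampling, compressed sensing, coprime factorizations, Galois conjugates.**

## I. Introduction

In MRI and radar the instrument delivers Fourier coefficients, and the designer can only choose which ones. A sparse vector $\mathbf x\in\mathbb C^N$ must then be identified from

$$\mathbf y=A\mathbf x,$$

where $A$ consists of $L<N$ rows of the DFT matrix. The *spark* of $A$ is the least number of dependent columns. All $k$-sparse vectors are identifiable iff the spark exceeds $2k$ [1]. The matrix has *full spark* if its spark is $L+1$.

Alexeev, Cahill and Mixon [2] found a necessary condition for full spark: for each divisor $d$ of $N$, the row indices must be spread as evenly as possible over the residue classes modulo $d$. The condition is sufficient for prime powers, but not for $N=10$. Achanta *et al.* [3], [4] started from that counterexample and connected blocks of rows with one row missing to vanishing sums of roots of unity. These results do not say whether the failure at $N=10$ is a small accident or the sign of a large one.

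We therefore ask: *What does uniform distribution guarantee when $N$ is arbitrary?* There are three answers.

1. **On almost all supports it is asymptotically optimal** (Theorem 4.1). For every $N$, any $L$ uniformly distributed rows identify almost all signals of sparsity up to $(1-o(1))L$ as $L\to\infty$. The ratio $L/N$ is unrestricted, and no choice of rows can reach sparsity $L$.
2. **In the worst case it guarantees a square root** (Theorems 3.1 and 3.2). The spark is at least $L^{1/2-o(1)}$, and it can be $O(\sqrt L)$.
3. **It characterizes full spark only for prime powers and $N=6$** (Theorem 3.3).

All of these concern exact linear independence and noiseless uniqueness. We make no claim about conditioning or efficient decoding.

Section II reviews earlier work. Section III treats the worst case, and Section IV treats typical supports. Section V proves a lemma that is needed when $L$ is proportional to $N$.

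## II. Related Work

Let $N\ge2$ and $\omega=\exp(2\pi\sqrt{-1}/N)$. For $\mathcal M\subset\mathbb Z_N$, the matrix $A(\mathcal M,N)$ has columns $v_x=(\omega^{mx})_{m\in\mathcal M}$, $x\in\mathbb Z_N$. For $K\subset\mathbb Z_N$, let $V(K)$ be the span of the columns indexed by $K$. Its dimension is the rank $r(K)$, and $\nu(K)=|K|-r(K)$ is the nullity. We put

$$L=|\mathcal M|,\qquad \ell=\log\log(16L).$$

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

The set $\mathcal M$ is *uniformly distributed* if, for every $d\mid N$, each class modulo $d$ contains $\lfloor L/d\rfloor$ or $\lceil L/d\rceil$ of its elements.

*Theorem 2.1 ([2]):* Consecutive rows have full spark, and full spark is preserved by complementing $\mathcal M$. If $A(\mathcal M,N)$ has full spark, then $\mathcal M$ is uniformly distributed. The converse holds when $N$ is a prime power.

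The prime power case was also proved in [5], and it extends Chebotarëv's theorem for prime $N$ [6]. The counterexample in [2] is $N=10$, $\mathcal M=\{0,1,3,4\}$, whose spark misses the maximum by one.

Random supports have been studied for incoherent matrices [7] and for randomly chosen rows [8], [9]. Those results do not cover all uniformly distributed sets, which are deterministic and can have coherence close to one.

In coding theory, independence of random columns of a parity check matrix is equivalent to successful erasure decoding. Kudekar *et al.* [10] showed that doubly transitive codes achieve erasure capacity under symbolwise decoding. Kumar, Calderbank and Pfister [11] extended this to certain cyclic codes over finite fields whose symmetry groups have only large orbits. We borrow their idea of using symmetry to bound influences. Here small divisors of $N$ produce small orbits, and Section V is devoted to overcoming them.

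Three other ideas have earlier sources. Mean squares over Galois conjugates are a classical tool for cyclotomic integers [12]. The passage from small nullity to independence through the supports of subcodes follows [13], [14]. Lemma 5.2 is a variant of the principle that an almost invariant subspace is near an invariant one [15].

Call $X$ *$\rho$-random* if it contains each element of a finite ground set independently with probability $\rho$. The *influence* of $y$ on a function $f$ is $\Pr(f(X\cup\{y\})\ne f(X\setminus\{y\}))$.

*Theorem 2.2 (Friedgut [16]; see [17, Ch. 10]):* For $\zeta,\eta,I>0$ there is an $n_0$ with the following property. Let $\rho\in[\zeta,1-\zeta]$, and let $f$ be a $\pm1$-valued function of a $\rho$-random set whose influences sum to at most $I$. Then $f$ agrees, with probability at least $1-\eta$, with a function of at most $n_0$ coordinates.

Let $\phi$, $\mu$ and $\tau$ be the Euler, Möbius and divisor functions. We use the standard bounds [18]

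$$\phi(n)\ge\sqrt{n/2},\quad \frac n{\phi(n)}\le C\log\log(16n),\quad \frac{\tau(n)}{\phi(n)}\le\frac C{\sqrt n},\quad \prod_{p\le z}\frac p{p-1}\le C\log(2z),$$

where $p$ runs over primes and $z\ge1$. The mean of the primitive $n$-th roots of unity is $\mu(n)/\phi(n)$.

## III. Some General Bounds on the Spark

Translating column indices rescales the rows. For a unit $u$ of $\mathbb Z_N$, the field automorphism $\omega\mapsto\omega^u$ takes $v_x$ to $v_{ux}$ and preserves the vanishing of minors. Hence, for every $\mathcal M$,

$$r(uK+b)=r(K).\tag{III.1}$$

This allows us to replace coherence by its mean square over a uniformly random unit $u$:

$$\kappa(x)=\mathbb E_u\Big|\frac1L\sum_{m\in\mathcal M}\omega^{mux}\Big|^2 .$$

*Lemma 3.1:* For nonempty $\mathcal M$ and $K$,

$$\frac{|K|^2}{r(K)}\le\sum_{x,y\in K}\kappa(x-y),\qquad \nu(K)\le\sum_{x,y\in K,\ x\ne y}\kappa(x-y).$$

*Proof:* The Gram matrix of the vectors $v_{ux}/\sqrt L$, $x\in K$, has trace $|K|$. By (III.1) its rank is $r(K)$. The Cauchy–Schwarz inequality for its nonzero eigenvalues shows that its squared Frobenius norm is at least $|K|^2/r(K)$. Averaging over $u$ gives the first inequality. The second follows because $\kappa(0)=1$ and $|K|^2/r(K)\ge|K|+\nu(K)$. ■

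*Lemma 3.2:* Let $\mathcal M$ be uniformly distributed with $1\le L<N$, and let $x$ have order $d>1$. Then

- (a) $\kappa(x)\le\dfrac{N-L}{L\,\phi(N)}$;
- (b) $\kappa(x)\le\dfrac d{L\,\phi(d)}\min\{1,d/L\}$;
- (c) $|\kappa(x)-1/L|\le\sqrt{2L/d}$;
- (d) $\kappa(x)\le C\ell/L$.

*Proof:* Let $s=L\bmod d$. Exactly $s$ classes modulo $d$ contain one more element of $\mathcal M$ than the others. By Parseval's identity, the sum of $|\sum_m\xi^m|^2$ over the $d$-th roots of unity $\xi\ne1$ is $s(d-s)$. As $\omega^{ux}$ is uniform over the primitive ones,

$$\kappa(x)\le\frac{s(d-s)}{L^2\phi(d)}.$$

This gives (b). If $s>0$, then $s\le L$ and $d-s\le N-L$, so $s(d-s)/d\le L(N-L)/N$. Together with $d/\phi(d)\le N/\phi(N)$, this gives (a).

For (c), expand the square defining $\kappa(x)$. The diagonal terms contribute $1/L$. A pair $m\ne m'$ contributes $\mu(n)/(L^2\phi(n))$, where $n=d/f$ and $f=\gcd(d,m-m')$. Two elements of $\mathcal M$ share a class modulo $f$, so uniform distribution forces $f<L$. Thus $\phi(n)\ge\sqrt{d/(2L)}$, which proves (c).

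For (d), use (c) when $d\ge L^3$ and (b) otherwise. ■

Part (a) is the squared Welch bound with $\phi(N)$ in place of $N-1$. After averaging over conjugates, a uniformly distributed set thus behaves almost like an equiangular tight frame.

*Theorem 3.1:* If $\mathcal M$ is uniformly distributed and $1\le L<N$, then

$$\operatorname{spark}A(\mathcal M,N)\ \ge\ 1+\max\Big\{\sqrt{\frac{L\,\phi(N)}{N-L}},\ c\sqrt{L/\ell}\Big\}.$$

*Proof:* A smallest dependent set, of size $k$, has rank $k-1$. The first inequality of Lemma 3.1 gives $(k-1)^2\max_{x\ne0}\kappa(x)\ge1$. Apply Lemma 3.2(a) and (d). ■

One might expect the square root to be an artifact of the method. A coprime factorization of $N$ shows that it is not.

*Theorem 3.2:* Let $N=N_1N_2$ with $N_1,N_2\ge2$ coprime. There is a uniformly distributed $\mathcal M$ with $L=\lceil N/2\rceil$ and

$$\operatorname{spark}A(\mathcal M,N)\le N_1+N_2-1.$$

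*Proof:* Let $s_n$ be the $n$-periodic function equal to $1$ on $\{0,\dots,\lceil n/2\rceil-1\}$ and to $-1$ on the rest of $\mathbb Z_n$. An interval is uniformly distributed. Hence, for $d\mid n$, the sum of $s_n$ over a class modulo $d$ is $0$ if $n/d$ is even and $\pm1$ if $n/d$ is odd. Define

$$\mathcal M=\{m\in\mathbb Z_N:\ s_{N_1}(m)=s_{N_2}(m)\}.$$

By the Chinese remainder theorem, a class modulo $d\mid N$ is a product of classes in $\mathbb Z_{N_1}$ and $\mathbb Z_{N_2}$. So $s_{N_1}s_{N_2}$ sums to $0$ or $\pm1$ over it. The class therefore contains $\lfloor N/(2d)\rfloor$ or $\lceil N/(2d)\rceil$ elements of $\mathcal M$, and $\mathcal M$ is uniformly distributed. The sum over all of $\mathbb Z_N$ is $0$ or $1$, so $L=\lceil N/2\rceil$.

The function $s_{N_1}-s_{N_2}$ is nonzero and vanishes on $\mathcal M$. By periodicity, it is the DFT of a vector supported on the union of the subgroups of orders $N_1$ and $N_2$. This null vector has at most $N_1+N_2-1$ nonzero entries. ■

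*Example 3.1:* For $N=n(n+1)$ with $n\ge2$, we get $L=N/2$ and spark at most $2n\le\sqrt{8L}$. The same bound occurs at arbitrarily low sampling rates. Take a prime $q>N$ and lift $\mathcal M$ to $\mathbb Z_{Nq}$ by giving its elements distinct residues modulo $q$. The lifted set is uniformly distributed, and its matrix contains $A(\mathcal M,N)$ as the columns indexed by multiples of $q$.

We can now find every length for which the condition of [2] is sufficient.

*Theorem 3.3:* Every uniformly distributed set $\mathcal M\subset\mathbb Z_N$ with $1\le L<N$ gives full spark iff $N$ is a prime power or $N=6$.

*Proof:* Prime powers are covered by Theorem 2.1. Let $N=6$. A uniformly distributed pair differs by $\pm1$. A uniformly distributed triple has two elements $b\pm1$ of equal parity. Its third element agrees with $b$ modulo 2 and modulo 3, and so equals $b$. Thus all uniformly distributed sets with $L\le3$ are consecutive. The larger ones are their complements.

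Now take any other $N$. Suppose first that $N=N_1N_2$ with coprime $N_1,N_2\ge3$. Then $(N_1-2)(N_2-2)\ge2$, which is equivalent to $N_1+N_2-1\le N/2$. Theorem 3.2 gives a counterexample.

Otherwise $N=2P$, where $P\ge5$ is an odd prime power. It suffices to find a nonzero polynomial with exponents in $\mathcal M$ that vanishes at $L$ distinct $N$-th roots of unity, since it yields a singular $L\times L$ submatrix.

If $3\nmid P$, take $\mathcal M=\{0,1,3,4\}$, as in [2], and

$$(z^2-1)(z-\omega)(z-\omega^{-1}).$$

If $9\mid P$, take $\mathcal M=\{0,2,3,4,5,7\}$ and

$$(z^3-1)(z^2-\omega^2)(z^2-\omega^{-2}).$$

These polynomials have the required exponents, and four and seven distinct roots respectively. The first set is uniformly distributed modulo 2 and has distinct residues modulo every $d\ge5$. The second is a complete residue system modulo 6 and has distinct residues modulo every $d\ge9$. ■

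## IV. Almost All Sets of Columns

We now show that dependent sets such as those of Theorem 3.2 are rare. Throughout this section, $\mathcal M$ is uniformly distributed and $1\le L<N$.

The first lemma says that a null space of large dimension needs a large support. Its second logarithm is what makes the final result uniform in the factorization of $N$.

*Lemma 4.1:* There is an absolute constant $c_0>0$ with the following property. If $|K|\le L$ and $\nu(K)=i\ge1$, then the supports of the null vectors on $K$ cover at least

$$\delta_i=c_0\sqrt{\frac{iL}{\min\{\ell,\ \log(2N/i)\}}}$$

elements.

*Proof:* Replace $K$ by the union of these supports, and put $k=|K|\ge i$. Lemmas 3.1 and 3.2(d) give $i\le C\ell k^2/L$. It remains to prove

$$i\le C\,\frac{k^2}L\log\frac{2N}k.\tag{IV.1}$$

Let $z=N/k>1$, and let $\mathcal P$ be the set of primes $p>z$ that divide $N$. For $p\in\mathcal P$, define $w_p(x)=z/(p-1)$ if $p\mid x$, and $w_p(x)=p/(p-1)$ otherwise. Put $w=\prod_{p\in\mathcal P}w_p$.

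If $x\ne0$ has order $d$, then

$$\min\{1,d/L\}\le\min\Big\{1,\frac z{\gcd(x,N)}\Big\}\le\prod_{p\in\mathcal P,\ p\mid x}\frac zp .$$

Lemma 3.2(b) and $d/\phi(d)\le N/\phi(N)$ now give

$$\kappa(x)\le C\log(2z)\,w(x)/L.$$

As a function on $\mathbb Z_p$, $w_p$ has mean $1+z/(p(p-1))$. Its other normalized Fourier coefficients have modulus $(p-z)/(p(p-1))\le1/z$. The product of the means is at most $\exp(z/\lfloor z\rfloor)\le e^2$. By the Chinese remainder theorem, $w$ has mean at most $e^2$, and its other Fourier coefficients have modulus at most $e^2/z$. Parseval's identity yields

$$\sum_{x,y\in K}w(x-y)\le e^2\big(k^2+kN/z\big)=2e^2k^2 .$$

Lemma 3.1 now gives (IV.1). ■

Put $g=c_0\sqrt{L/\ell}$, so that $\delta_i\ge g$. Decreasing $c_0$ if necessary, Theorem 3.1 shows that the spark is at least $g+1$.

The next lemma bounds the number of columns in a proper subspace.

*Lemma 4.2:* If $Z$ is nonempty and $r(Z)<L$, then

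$$|Z|\le C\log\Big(\frac{2N}L\Big)\frac{L^2}{L-r(Z)}\qquad\text{and}\qquad|Z|\le128L^{12}.$$

*Proof:* Choose $m,m'\in\mathcal M$ and a unit $u$ independently and uniformly. Let $\psi(\xi)=\Pr(u(m-m')=\xi)$. Then $\kappa(x)=\sum_\xi\psi(\xi)\omega^{\xi x}$ and $\psi(0)=1/L$. For $d\mid N$ and $s=L\bmod d$,

$$\Pr(d\mid m-m')=\frac1d+\frac{s(d-s)}{dL^2}\in\Big[\frac1d,\ \frac1d+\frac1L\Big].\tag{IV.2}$$

Let $\xi$ have order $n>1$, and put $f=N/n$. Then

$$\psi(\xi)=\Pr\big(\gcd(m-m',N)=f\big)/\phi(n).$$

This event excludes $m=m'$, so by (IV.2) its probability is at most $1/f$. Möbius inversion of (IV.2) also bounds it by $\phi(n)/N+\tau(n)/L$. Hence

$$N\psi(\xi)\le\min\Big\{\frac n{\phi(n)},\ 1+\frac NL\cdot\frac{\tau(n)}{\phi(n)}\Big\}\le C\log\frac{2N}L,$$

where we use the first expression for $n<(N/L)^2$ and the second otherwise. Lemma 3.1 and Parseval's identity give

$$\frac{|Z|^2}{r(Z)}\le\sum_\xi\psi(\xi)\Big|\sum_{x\in Z}\omega^{\xi x}\Big|^2\le\frac{|Z|^2}L+C|Z|\log\frac{2N}L .$$

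This proves the first bound.

For the second, at most $64L^{10}$ elements have order below $8L^5$, and $\kappa\le1$ on them. On all other elements, Lemma 3.2(c) gives $\kappa\le1/L+1/(2L^2)$. By Lemma 3.1,

$$\frac1L+\frac1{L^2}\le\frac1{r(Z)}\le\frac1L+\frac1{2L^2}+\frac{64L^{10}}{|Z|}.$$

The second bound follows. ■

Let $Y_t$ be a uniformly random $t$-subset of $\mathbb Z_N$, where $t\le L$, and draw its elements one at a time. Suppose the columns in the span of the first $i$ draws form the set $Z$. The next draw falls in $Z$ with probability at most $|Z|/N$. So Lemma 4.2 gives

$$\mathbb E\,\nu(Y_t)\le C\,\frac{L^2}N\log\Big(\frac{2N}L\Big)\sum_{i=0}^{t-1}\frac1{L-i}.\tag{IV.3}$$

This is effective when $L/N$ is small. The remaining range is handled by the following lemma, proved in Section V.

*Lemma 4.3:* For each $\eta>0$ there is an $N_0$ such that $\mathbb E\,\nu(Y_t)\le\eta N$ whenever $N\ge N_0$, $\mathcal M$ is uniformly distributed, and $t\le L$.

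A small nullity is quickly removed by random deletions.

*Lemma 4.4:* Let $|Y|\le L$ and $\sigma(Y)=\sum_{i=1}^{\nu(Y)}1/\delta_i$. Delete the elements of $Y$ in uniformly random order. Let $T$ be the number of deletions needed to reach an independent set. Then

$$\mathbb E\,T\le L\sigma(Y),\qquad\Pr(T>b)\le\exp\Big(-\frac g4\Big(\frac bL-2\sigma(Y)\Big)\Big).$$

*Proof:* A deletion lowers the nullity by one when it hits the support of a null vector, and otherwise leaves it unchanged. While the nullity is $i$, Lemma 4.1 shows that each deletion lowers it with conditional probability at least $p_i=\delta_i/L$. So $T$ is stochastically dominated by a sum of independent geometric variables $G_i$ with means $1/p_i$. This gives the first bound.

For $\lambda=g/(4L)\le p_i/4$,

$$\mathbb E\,e^{\lambda G_i}=\frac{p_i}{p_i-1+e^{-\lambda}}\le\frac{p_i}{p_i-\lambda}\le e^{2\lambda/p_i}.$$

Markov's inequality gives the second bound. ■

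Call a support $S$ *identifiable* if its columns are independent and $V(S)$ contains no other column. We can now prove the main result.

*Theorem 4.1:* There is an absolute constant $c>0$, and for each $\epsilon\in(0,1)$ an $L_0(\epsilon)$, such that the following holds. Let $N$ be arbitrary, let $\mathcal M\subset\mathbb Z_N$ be uniformly distributed with $L_0(\epsilon)\le L<N$, and let $1\le k\le(1-\epsilon)L$. Then all but a fraction

$$\exp\Big(-c\,\epsilon\sqrt{L/\log\log L}\Big)$$

of the $k$-subsets $S$ of $\mathbb Z_N$ are identifiable.

On an identifiable support $S$, every $\mathbf x\in\mathbb C^S$ outside a finite union of proper subspaces is the unique sparsest vector with measurements $A(\mathcal M,N)\mathbf x$.

*Proof:* Below, $o(1)$ tends to zero as $L\to\infty$ with $\epsilon$ fixed, uniformly in $N$ and $\mathcal M$. Put

$$t=\lfloor(1-\epsilon/3)L\rfloor,\qquad k'=\lfloor(1-2\epsilon/3)L\rfloor.$$

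Take a uniformly random chain $S\subset S'\subset Y$ of sets of sizes $k$, $k'$, $t$, and let $\bar\nu=\mathbb E\,\nu(Y)$.

We first claim that

$$\frac{\bar\nu}L\log\frac{2N}{\bar\nu}=o(1),\tag{IV.4}$$

where the left side is read as zero if $\bar\nu=0$. Let $\alpha=L/N$ and $\beta=\bar\nu/L$. The left side is $\beta\log(2/\alpha)+\beta\log(1/\beta)$. By (IV.3), $\beta\le(C/\epsilon)\alpha\log(2/\alpha)$. So the left side is as small as we wish when $\alpha$ is below a suitable $\alpha_0>0$. For $\alpha\ge\alpha_0$, Lemma 4.3 gives $\beta=o(1)$. This proves (IV.4).

Exchanging one element changes $\nu(Y)$ by at most one. By Azuma's inequality, $\nu(Y)\le\bar\nu+L^{0.9}$ except with probability $\exp(-L^{0.8}/2)$. Assume that this bound holds, and write $n=\nu(Y)$. If $n=0$, then $\sigma(Y)=0$. Otherwise, summing the reciprocals of the $\delta_i$ gives

$$\sigma(Y)\le C\sqrt{\frac nL\min\Big\{\ell,\ \log\frac{2N}n\Big\}}.\tag{IV.5}$$

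For the second logarithm, we used $\log(2N/i)=\log(2N/n)+\log(n/i)$ and $\sum_{i\le n}\sqrt{\log(n/i)/i}\le C\sqrt n$.

Either $n\le2L^{0.9}$ or $n\le2\bar\nu$. In the first case, (IV.5) with $\ell$ gives $\sigma(Y)=o(1)$. In the second case,

$$n\log(2N/n)\le2\bar\nu\log(2N/\bar\nu)+\bar\nu,$$

and (IV.4) gives $\sigma(Y)=o(1)$ again. Apply Lemma 4.4 with $b=t-k'\ge\epsilon L/3-1$. For large $L$,

$$\Pr(S'\text{ is dependent})\le e^{-L^{0.8}/2}+e^{-\epsilon g/16}.$$

Now condition on an independent $S'$. Then $S$ is independent, and $V(S)$ contains no column indexed by $S'\setminus S$. By Lemma 4.2, $V(S')$ contains at most $128L^{12}$ other columns. Each has a unique expansion in the columns of $S'$, and the expansion has at least $g$ nonzero terms. Such a column lies in $V(S)$ only if all these terms belong to $S$. For large $L$, this has probability at most $(k/k')^g\le e^{-\epsilon g/4}$. Hence

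$$\Pr(S\text{ is not identifiable})\le e^{-L^{0.8}/2}+e^{-\epsilon g/16}+128L^{12}e^{-\epsilon g/4},$$

which proves the first assertion.

Finally, let $S$ be identifiable, and let $K\ne S$ have at most $k$ elements. If $V(K)\supset V(S)$, then the two spaces are equal by dimension. This forces $K\subset S$ and then $K=S$, a contradiction. So the vectors $\mathbf x\in\mathbb C^S$ with $A\mathbf x\in V(K)$ form a proper subspace. Outside these finitely many subspaces, any competing $k$-sparse vector is supported on $S$, and equals $\mathbf x$ by independence. ■

The two leading features of Theorem 4.1 cannot be improved. First, no set of $L$ or more columns is identifiable, whatever the rows. Second, take $N=n(n+1)$ as in Example 3.1, $\epsilon\le1/2$ and $k=\lfloor(1-\epsilon)L\rfloor$. For large $n$, a random $k$-set contains the dependent set found there with probability at least

$$\Big(\frac{k-2n}N\Big)^{2n}\ge e^{-5\sqrt L}.$$

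So the power $1/2$ in the exceptional fraction is optimal.

When $L$ is well below $N$, the sparsity can be taken much closer to $L$.

*Theorem 4.2:* Let $\mathcal M$ be uniformly distributed with $1\le L<N$.

- (i) The fraction of $L\times L$ minors of $A(\mathcal M,N)$ that vanish is at most $CL^2(\log N)^2/N$.
- (ii) For $k<L$, the fraction of $k$-sets of columns that are dependent is at most $C\dfrac L{L-k}\sqrt{\dfrac{L\ell}N}\,\log N$.

*Proof:* By (IV.3), $\mathbb E\,\nu(Y_L)\le CL^2(\log N)^2/N$, which gives (i). For (ii), delete $L-k$ random elements of $Y_L$. Lemma 4.4, (IV.5) and Jensen's inequality give $\mathbb E\,T\le C\sqrt{L\ell\,\mathbb E\,\nu(Y_L)}$. Apply Markov's inequality to the event $T>L-k$. ■

Thus almost all maximal minors are nonzero when $L=o(\sqrt N/\log N)$. If $L\le N^{1-\gamma}$ for a fixed $\gamma>0$, then almost all sets of $\lfloor L-L^{1-\gamma/3}\rfloor$ columns are independent as $N\to\infty$.

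## V. Specialization to the Case Where $L$ Is Proportional to $N$

It remains to prove Lemma 4.3. Multiplication by units has small orbits on elements of small order, so symmetry does not bound their influences. We collect these elements in a subgroup $H$ and study the relations on $H$ modulo the other chosen columns. These relations turn out to be nearly deterministic. They are then nearly translation invariant, and can be described by residue classes of rows.

In the next two lemmas, $\mathcal M$ is arbitrary and may be empty. For subspaces $P,P'$, write

$$[P:P']=\dim(P+P')-\dim P'=\dim P-\dim(P\cap P').$$

This quantity satisfies the triangle inequality and is subadditive in $P$. For a subgroup $H$ and a set $X\subset\mathbb Z_N$, define

$$U(X)=\Big\{\mathbf a\in\mathbb C^H:\ \sum_{h\in H}a_hv_h\in V(X\setminus H)\Big\},\qquad Q(X)=U(X)\cap\mathbb C^{X\cap H}.$$

Both spaces increase with $X$, and

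$$\begin{aligned}\dim U(X)&=|H|-r(X\cup H)+r(X\setminus H),\\ \dim Q(X)&=|X\cap H|-r(X)+r(X\setminus H).\end{aligned}\tag{V.1}$$

*Lemma 5.1:* For $\eta,\zeta\in(0,1/4)$ there is a $D$ with the following property. For all $N$, all $\mathcal M$, and every interval $J\subset[\zeta,1-\zeta]$ of length $\zeta$, there are $\rho\in J$ and a subgroup $H$ of order at most $D$ such that independent $\rho$-random sets $X,X'$ satisfy

$$\mathbb E\,[Q(X):U(X')]\le\eta|H|.$$

*Proof:* Put $n=\lceil16/\eta\rceil$, $D_0=1$ and $D_{i+1}=F_i!$. The integer $F_i\ge D_i$ will be chosen in Step 3, in terms of $\eta$, $\zeta$ and $D_i$ only. Let $D=D_n$, and let $H_i$ be the subgroup of order $\gcd(N,D_i)$. Then $H_i\subset H_{i+1}$, and every element outside $H_{i+1}$ has order greater than $F_i$.

*Step 1: choosing the subgroup.* Define

$$\beta_i(\rho)=\frac{\mathbb E\,(r(X)-r(X\setminus H_i))}{|H_i|}\in[0,1].$$

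For the moment fix $i$, and write $H=H_i$ and $H'=H_{i+1}$. Give the cosets of $H$ in $H'$ independent uniform labels in $[0,1]$. Let $\Omega_\lambda$ be the union of the cosets other than $H$ whose labels exceed $\lambda$, and put

$$b(\lambda)=\frac{\mathbb E\,\big(r(X\setminus\Omega_\lambda)-r(X\setminus(\Omega_\lambda\cup H))\big)}{|H|}.$$

Submodularity of rank shows that $b$ is nonincreasing, and $b(1)=\beta_i$. Starting from $X\setminus H'$, add the parts of $X$ in these cosets in increasing order of their labels. Summing the rank increments and using translation invariance gives $\beta_{i+1}=\int_0^1b(\lambda)\,d\lambda$. In particular, $\beta_{i+1}\ge\beta_i$. With $\Omega=\Omega_{1/2}$, (V.1) gives

$$\mathbb E\big(\dim Q(X)-\dim Q(X\setminus\Omega)\big)=|H|\big(b(\tfrac12)-b(1)\big)\le2|H|(\beta_{i+1}-\beta_i).\tag{V.2}$$

Let $I_i(\rho)\ge0$ be the derivative in $\rho$ of $\mathbb E\dim U(X)$, for the subgroup $H_i$. Then $\int_JI_i\le|H_i|$. So the average of $n(\beta_{i+1}-\beta_i)+\zeta I_i/|H_i|$, over $0\le i<n$ and $\rho\in J$, is at most 2. Fix $i$ and $\rho$ with

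$$\beta_{i+1}-\beta_i\le2/n,\qquad I_i\le2D_i/\zeta,$$

and keep the notation $H,H',\Omega$ for this choice.

*Step 2: resampling $H'\setminus H$.* Let $X''$ agree with $X'$ on $H'\setminus H$ and with $X$ elsewhere. Let $Y$ agree with $X'$ on $\Omega$ and with $X$ elsewhere. Put $\Omega'=H'\setminus(H\cup\Omega)$. Then

$$Q(X\setminus\Omega)\subset Q(X)\cap Q(Y),\qquad Q(Y\setminus\Omega')\subset Q(Y)\cap Q(X'').$$

The pairs $(X,\Omega)$ and $(Y,\Omega')$ have the same law. Two applications of (V.2) and the triangle inequality give

$$\mathbb E\,[Q(X):Q(X'')]\le8|H|/n\le\eta|H|/2.\tag{V.3}$$

*Step 3: resampling the complement of $H'$.* Regard $U$ as a function of the coordinates outside $H$, and let $J_y$ be the influence of $y$ on it. Since $U$ is increasing, it changes exactly when its dimension does. The formula

$$I_i=\sum_y\mathbb E\big(\dim U(X\cup\{y\})-\dim U(X\setminus\{y\})\big)$$

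therefore gives $\sum_yJ_y\le2D_i/\zeta$. By (III.1) and (V.1), $J_y$ depends only on the order of $y$. There are $\phi(d)$ elements of each order $d\mid N$, so

$$J_y\le(2D_i/\zeta)\sqrt{2/F_i}\qquad(y\notin H').\tag{V.4}$$

Assign independent random signs to the finitely many values of $U$. For some assignment, the resulting $\pm1$-valued function $f$ satisfies

$$\Pr(U(X')\ne U(X''))\le2\Pr(f(X')\ne f(X'')).$$

Its influences are at most $J_y$. By Theorem 2.2, $f$ agrees with probability at least $1-\eta/16$ with a function of a set $E$ of at most $n_0(\eta,\zeta,D_i)$ coordinates.

Replace the coordinates of $X'$ in $E\setminus H'$ by those of $X''$, one at a time. Each intermediate set is $\rho$-random, and replacing coordinate $y$ changes $f$ with probability at most $J_y$. The final set agrees with $X''$ on $E$. Hence

$$\Pr(f(X')\ne f(X''))\le n_0\max_{y\notin H'}J_y+\eta/8.$$

By (V.4), we can choose $F_i$ so large that this is at most $\eta/4$. Then $U(X')=U(X'')$ except with probability $\eta/2$. Since $Q(X'')\subset U(X'')$, we get $\mathbb E\,[Q(X''):U(X')]\le\eta|H|/2$. Together with (V.3), this proves the lemma. ■

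*Lemma 5.2:* Let $\theta\in(0,1/4)$ and $n=\lceil1/\theta\rceil$. Suppose that $H$ and $\rho$ satisfy the conclusion of Lemma 5.1 with $\eta=\theta/n$. Then there is a nonrandom subspace $\Lambda\subset\mathbb C^H$, invariant under translations by $H$, such that

$$\Phi(\Lambda):=\mathbb E\,[Q(X):\Lambda]+\mathbb E\,[\Lambda:U(X)]\le2\theta|H|.$$

*Proof:* First take $\Lambda=Q(X_1)+\dots+Q(X_n)$, where the $X_i$ are independent copies of $X$. The expected increase in dimension from each new summand is nonincreasing. So the first term of $\Phi(\Lambda)$ has mean at most $|H|/(n+1)$. The second has mean at most $n\eta|H|$. Thus the minimum of $\Phi$ is at most $2\theta|H|$. The minimum is attained because $\Phi$ takes finitely many values.

For any subspaces $P,\Lambda,\Lambda'$,

$$\dim(P\cap(\Lambda+\Lambda'))+\dim(P\cap\Lambda\cap\Lambda')\ge\dim(P\cap\Lambda)+\dim(P\cap\Lambda').$$

Consequently,

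$$\Phi(\Lambda+\Lambda')+\Phi(\Lambda\cap\Lambda')\le\Phi(\Lambda)+\Phi(\Lambda').$$

A sum of minimizers is therefore a minimizer, so there is a unique largest one. Translating $X$ by $h\in H$ translates both $U(X)$ and $Q(X)$ by $h$. Hence $\Phi$ is translation invariant, and so is its largest minimizer. ■

*Proof of Lemma 4.3:* Fix $\delta\in(0,1/4)$, and put $\theta=\zeta=\delta^2$ and $\rho_0=t/N$. For $\mathcal M'\subset\mathcal M$, let $R(\mathcal M',\rho)$ be $1/N$ times the expected rank of a $\rho$-random set of columns of $A(\mathcal M',N)$. This function is 1-Lipschitz in $\rho$. Choose $\mathcal M_1\subset\mathcal M$ to minimize

$$R(\mathcal M',\rho_0)+(1-\delta)\,|\mathcal M\setminus\mathcal M'|/N.\tag{V.5}$$

Apply Lemmas 5.1 and 5.2 to the rows $\mathcal M_1$, with an interval $J$ all of whose points are within $2\zeta$ of $\rho_0$. We obtain $\rho$, $H$ and $\Lambda$, with $d=|H|\le D$, where $D$ depends only on $\delta$. Until (V.7), columns, spans and ranks refer to $\mathcal M_1$.

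An invariant subspace of $\mathbb C^H$ is spanned by characters. So there is a set $\mathcal T\subset\mathbb Z_d$ such that

$$\Lambda=\Big\{\mathbf a:\ \sum_{h\in H}a_h\omega^{mh}=0\text{ whenever }m\bmod d\in\mathcal T\Big\}.$$

Let $\mathcal M_2=\{m\in\mathcal M_1:\ m\bmod d\in\mathcal T\}$ and $\gamma=|\mathcal M_1\setminus\mathcal M_2|/N$.

We first use the bound on $[Q(X):\Lambda]$. By submodularity, $r(X)$ is at least the sum of $r(X)-r(X\setminus(b+H))$ over the cosets $b+H$. Translation invariance and (V.1) give

$$d\,R(\mathcal M_1,\rho)\ge\mathbb E\big(|X\cap H|-\dim Q(X)\big)\ge\mathbb E\big(|X\cap H|-\dim(\Lambda\cap\mathbb C^{X\cap H})\big)-2\theta d.$$

The expression inside the last expectation is the dimension of the image of $\mathbb C^{X\cap H}$ in $\mathbb C^H/\Lambda$. Some $|\mathcal T|$ coordinate vectors form a basis of this quotient, and each is selected with probability $\rho$. Thus

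$$R(\mathcal M_1,\rho)\ge\rho|\mathcal T|/d-2\theta.\tag{V.6}$$

Next we use the bound on $[\Lambda:U(X)]$. For $0\le b<N/d$, put

$$E_b=\Big\{\sum_{h\in H}a_hv_{b+h}:\ \mathbf a\in\Lambda\Big\}.$$

This space is spanned by the restrictions of $v_b$ to the individual residue classes outside $\mathcal T$. Each class contains at most $N/d$ rows. By the Vandermonde determinant, $E=\sum_bE_b$ is the space of all vectors supported on $\mathcal M_1\setminus\mathcal M_2$.

Moreover, $[E_b:V(X)]\le[\Lambda:U(X-b)]$. Summing over $b$ gives $\mathbb E\,[E:V(X)]\le2\theta N$. The dimension of $E+V(X)$ is $\gamma N$ plus the rank of the columns $X$ on the rows $\mathcal M_2$. Therefore

$$R(\mathcal M_2,\rho)+\gamma\le R(\mathcal M_1,\rho)+2\theta.\tag{V.7}$$

Minimality in (V.5) gives $R(\mathcal M_1,\rho_0)\le R(\mathcal M_2,\rho_0)+(1-\delta)\gamma$. Combining this with (V.7), we find $\delta\gamma\le2\theta+4\zeta$, so $\gamma\le6\delta$. Now compare $\mathcal M_1$ with $\mathcal M$ in (V.5), and use (V.6):

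$$R(\mathcal M,\rho_0)\ge R(\mathcal M_1,\rho_0)+\frac{|\mathcal M\setminus\mathcal M_1|}N-\delta\ \ge\ \rho_0\frac{|\mathcal T|}d+\frac{|\mathcal M\setminus\mathcal M_2|}N-13\delta .$$

Uniform distribution enters only at this point. The set $\mathcal M_2$ misses $d-|\mathcal T|$ classes, each of which contains at least $L/d-1$ elements of $\mathcal M$. Since $L/N\ge\rho_0$,

$$R(\mathcal M,\rho_0)\ge\rho_0-13\delta-D/N.$$

A $\rho_0$-random set can be coupled with $Y_t$ so that their symmetric difference has expected size at most $\sqrt N$. Hence

$$\mathbb E\,\nu(Y_t)\le13\delta N+D+\sqrt N .$$

Taking $\delta$ small and then $N$ large completes the proof. ■

## VI. Conclusion

Uniform distribution over the divisors of $N$ characterizes full spark only for prime powers and $N=6$. In general, the spark that it guarantees is $L^{1/2+o(1)}$, and a coprime factorization produces the extremal examples. Yet for every $N$, every large uniformly distributed set of rows identifies almost all signals of sparsity up to $(1-o(1))L$ from noiseless measurements.

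Three points remain open. We have proved that almost all maximal minors are nonzero only for $L=o(\sqrt N/\log N)$. We do not know whether the factor $\log\log L$ in Theorems 3.1 and 4.1 can be removed. Finally, the bound on $L_0(\epsilon)$ from Section V is of tower type and is unlikely to be sharp.

## References

[1] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Natl. Acad. Sci.*, vol. 100, pp. 2197–2202, 2003.

[2] B. Alexeev, J. Cahill, and D. G. Mixon, "Full spark frames," *J. Fourier Anal. Appl.*, vol. 18, pp. 1167–1194, 2012.

[3] H. K. Achanta, S. Biswas, S. Dasgupta, M. Jacob, B. N. Dasgupta, and R. Mudumbai, "Coprime conditions for Fourier sampling for sparse recovery," in *Proc. IEEE SAM*, 2014, pp. 533–536.

[4] H. K. Achanta *et al.*, "The spark of Fourier matrices: Connections to vanishing sums and coprimeness," *Digital Signal Processing*, vol. 61, 2017.

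[5] B. Osgood, A. Siripuram, and W. Wu, "Discrete sampling and interpolation: Universal sampling sets for discrete bandlimited spaces," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[6] P. Stevenhagen and H. W. Lenstra, "Chebotarëv and his density theorem," *Math. Intelligencer*, vol. 18, pp. 26–37, 1996.

[7] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, pp. 1–24, 2008.

[8] J. A. Tropp, "On the linear independence of spikes and sines," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[9] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A linear sparsity guarantee on random supports for subsampled unitary matrices," arXiv:2612.01557, 2026.

[10] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu, and R. Urbanke, "Reed–Muller codes achieve capacity on erasure channels," *IEEE Trans. Inf. Theory*, vol. 63, pp. 4298–4316, 2017.

[11] S. Kumar, R. Calderbank, and H. D. Pfister, "Beyond double transitivity: Capacity-achieving cyclic codes on erasure channels," in *Proc. IEEE Information Theory Workshop*, 2016.

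[12] J. W. S. Cassels, "On a conjecture of R. M. Robinson about sums of roots of unity," *J. Reine Angew. Math.*, vol. 238, 1969.

[13] J.-P. Tillich and G. Zémor, "Discrete isoperimetric inequalities and the probability of a decoding error," *Combin. Probab. Comput.*, vol. 9, 2000.

[14] H. D. Pfister, O. Sprumont, and G. Zémor, "From bit to block: Decoding on erasure channels," arXiv preprint, 2025.

[15] F. O. Wagner, "Almost invariant families," *Bull. London Math. Soc.*, vol. 30, 1998.

[16] E. Friedgut, "Boolean functions with low average sensitivity depend on few coordinates," *Combinatorica*, vol. 18, pp. 27–35, 1998.

[17] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 6th ed. Oxford University Press, 2008.
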